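# Exact thresholding with a smoothed total variation for image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkels showed that, for fixed indicator functions, a global minimizer of the 2-phase Mumford-Shah energy can be obtained by thresholding the minimizer of an unconstrained convex functional. That functional contains the total variation, and the usual smoothing of this term destroys the guarantee. We determine all convex regularizers, depending on the value and the gradient of the unknown and growing at least linearly in the gradient, for which thresholding is exact on a bounded Lipschitz domain. Among them are integrands that are real analytic except at a single point. For a family of such integrands and smooth periodic indicator functions with positive sum, we prove that the relaxed minimizer is smooth and crosses the threshold transversally if and only if the optimal segmentation is unique, smooth and strictly stable. In dimensions $2\le n\le7$ this condition holds for every smooth periodic image, both for almost all pairs of grey values and for every optimal pair of distinct grey values. If the condition holds and the data are analytic, one unconstrained convex problem on $(2N+1)^n$ grid points yields the globally optimal interface up to an error $C\exp(-cN^{1-1/q})$. Here $q\ge2$ is an arbitrary even parameter of the model, and the constants depend on the data and the model.

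## 1 Introduction

The 2-phase piecewise constant Mumford-Shah model [1] is not convex, but for fixed grey values it can be solved globally. Berkels [2] proved that it suffices to minimize a quadratic fidelity term plus the total variation, without constraints, and to threshold at $\frac12$. Two difficulties remain. The integrand is not differentiable wherever the gradient vanishes, so the computations in [2] use a smoothed functional to which the theorem does not apply. Moreover, the exact minimizer can have kinks even for analytic data, which limits how well it can be approximated.

The aim of this paper is to remove both difficulties without giving up global optimality. We let the smoothing parameter depend on the unknown and vanish at the threshold. The resulting functional is still convex and unconstrained, and its thresholded minimizer is exactly optimal for every strength of the smoothing and all integrable data. For smooth periodic data that satisfy a nondegeneracy condition, its minimizer is $C^\infty$, also across the interface. If these data are analytic, the number of unknowns needed for accuracy $\delta$ is polylogarithmic in $1/\delta$. Throughout, there are two phases, and the grey values are fixed during the minimization.

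### 1.1 Related work

Chan and Vese [3] compute local minimizers with a level set method. Chan, Esedoḡlu and Nikolova [4] obtain global minimizers from a constrained convex problem. The unconstrained model of [2] rests on results of Chambolle [5] and of Chambolle and Darbon [6] about the level sets of minimizers of energies of Rudin-Osher-Fatemi (ROF) type [7].

Strictly convex formulations were studied further by Kim [8] and by Cai et al. [9]. Berkels, Effland and Rumpf [10] derived a posteriori bounds for the wrongly segmented area. All of these exactness results keep the total variation as the regularizer and rely on its coarea formula. Relaxations with unknown grey values [11] or more phases [12] address different questions from ours.

The published a priori estimates for discretizations of the ROF model that we know of are algebraic. Typical $L^2$ rates are $h^{1/4}$ for finite differences [13], and $h^{1/2}$ for Crouzeix-Raviart elements if a Lipschitz dual solution exists [14, 15]. These results allow rough data, whereas our rates need smooth data. Smoothness of the data alone, however, does not make the total variation minimizer smooth, see Remark 5. We know of no earlier exact convex formulation with a superalgebraic convergence guarantee.

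Our regularity proof turns the Euler-Lagrange equation into a mean curvature equation for a graph that blows up at the interface. That such graphs approach cylinders is familiar from Miranda's generalized solutions (see [16]) and from the work of Schoen and Yau on Jang's equation [17]. Metzger [18] used barriers built from the stability operator to obtain rates over strictly stable surfaces, and we adapt this idea. We also use Angenent's parameter trick [19], and the principle from asymptotic analysis that exponentially close holomorphic approximants give Gevrey bounds (cf. [20]).

## 2 Global 2-phase minimization with the total variation

We start by fixing the setting and recalling the result to be improved. Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and let $\nu>0$. For nonnegative indicator functions $f_1,f_2\in L^1(\Omega)$, put

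$$E_{\rm MS}[\Sigma]:=\int_\Sigma f_1\,dx+\int_{\Omega\setminus\Sigma}f_2\,dx+\nu\operatorname{Per}(\Sigma),\tag{1}$$

where the perimeter is taken relative to $\Omega$. Sets are identified up to null sets. The standard choice is $f_i=(u_0-c_i)^2$, with an image $u_0$ and grey values $c_1,c_2$.

**Theorem 1 ([2, Theorem 3]).** *If $u$ minimizes $\int_\Omega u^2f_1+(1-u)^2f_2\,dx+\nu|Du|(\Omega)$, then $\{u>\frac12\}$ minimizes $E_{\rm MS}$.*

We call $F:\mathbb R\times\mathbb R^n\to\mathbb R$ a *regularizer* if it is convex, $F(0,0)=0$, and $F(s,p)\ge c|p|-C$ for some $c,C>0$. With $F^\infty(p):=\lim_{r\to\infty}F(0,rp)/r$, define

$$J[v]:=\int_\Omega F(v,\nabla v)\,dx+\int_\Omega F^\infty\Big(\frac{dD^sv}{d|D^sv|}\Big)\,d|D^sv|$$

for $v\in BV(\Omega)$, and $J[v]:=\infty$ otherwise. Here $Dv=\nabla v\,dx+D^sv$ is the Lebesgue decomposition. The functional $J$ is convex and lower semicontinuous in $L^1$ [21, Theorem 2.34]. We study

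$$E_F[u]:=\int_\Omega u^2f_1+(1-u)^2f_2\,dx+\nu J[u-\tfrac12].\tag{2}$$

Theorem 1 concerns the case $F(s,p)=|p|$.

*Remark 1.* Set $v=u-\frac12$, $g=(f_1-f_2)/\nu$ and $m=2(f_1+f_2)/\nu$. Up to additive constants, $E_{\rm MS}/\nu$ and $E_F/\nu$ become

$$P_g[\Sigma]:=\operatorname{Per}(\Sigma)+\int_\Sigma g\,dx,\qquad I[v]:=J[v]+\int_\Omega gv+\frac m2v^2\,dx.$$

The pairs $(g,m)$ that arise are exactly the integrable pairs with $m\ge2|g|$. From now on we work with $v$, so the threshold is $0$. If $m\not\equiv0$, the direct method gives a minimizer of $I$. If $\inf m>0$, then $I$ is strongly convex in $L^2$ and the minimizer is unique.

*Remark 2.* We will use the submodularity of the perimeter,

$$\operatorname{Per}(A\cap B)+\operatorname{Per}(A\cup B)\le\operatorname{Per}(A)+\operatorname{Per}(B).$$

It implies that unions and intersections of minimizers of $P_g$ are minimizers. It also implies that, for a constant $\delta>0$, every minimizer of $P_{g+\delta}$ is contained in every minimizer of $P_g$.

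## 3 Global 2-phase minimization with a smoothed total variation

Since only one level set of $v$ is used, one may hope that the regularizer has to agree with the total variation only at that level. This suggests

$$F(s,p)=\sqrt{|p|^2+\epsilon^2s^{2q}},\qquad\epsilon>0,\quad q\ge2\text{ even}.\tag{3}$$

This function is convex, being the Euclidean norm of $(p,\epsilon s^q)$ with $\epsilon s^q$ convex and nonnegative. It is real analytic except at $(0,0)$. For $q=2$, the energy (2) reads

$$\int_\Omega u^2f_1+(1-u)^2f_2+\nu\sqrt{|\nabla u|^2+\epsilon^2(u-\tfrac12)^4}\,dx.$$

It has no coarea formula, so the problem does not split into independent problems for the level sets. Nevertheless, thresholding is exact. The relevant property of (3) is

$$F(0,p)=|p|\ \text{ for all }p,\qquad F(s,0)=o(s)\ \text{ as }s\to0.\tag{4}$$

**Theorem 2.** *Let $F$ be a regularizer satisfying (4), let $f_1,f_2\in L^1(\Omega)$ be nonnegative, and let $u=v+\frac12$ minimize $E_F$. Then $\Sigma:=\{u>\frac12\}$ and $\{u\ge\frac12\}$ both minimize $E_{\rm MS}$. Moreover, for every measurable $A\subset\Omega$,*

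$$P_g[A]\ge P_g[\Sigma]+\int_{A\triangle\Sigma}m|v|\,dx.\tag{5}$$

*Proof.* By (4), $F^\infty(p)=|p|$, so convexity gives $F(s,p)\le F(s,0)+|p|$. For $0<\lambda<1$, convexity also gives

$$\lambda|p|=F(0,\lambda p)\le\lambda F(s,p)+(1-\lambda)F\big(-\tfrac{\lambda s}{1-\lambda},0\big)=\lambda F(s,p)+o(\lambda).$$

Thus $G(s,p):=F(s,p)-|p|$ satisfies $0\le G(s,p)\le F(s,0)$. As a function of $s$, it is convex and vanishes at $0$, so it is monotone on each half-line. Furthermore,

$$J[w]=|Dw|(\Omega)+\int_\Omega G(w,\nabla w)\,dx.$$

Let $A$ have finite perimeter. For $t>0$, put

$$T_t:=\min\{\max\{v,0\},t\},\qquad w_t:=v-T_t+t\chi_A.$$

The coarea formula for the total variation yields

$$|Dw_t|(\Omega)\le|Dv|(\Omega)-|DT_t|(\Omega)+t\operatorname{Per}(A).$$

At almost every point, either $w_t\in[0,t]$, or $w_t$ lies between $0$ and $v$ and $\nabla w_t=\nabla v$. In both cases $G(w_t,\nabla w_t)\le G(v,\nabla v)+F(t,0)$. Hence $I[v]\le I[w_t]$ implies

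$$|D(T_t/t)|(\Omega)\le\operatorname{Per}(A)+|\Omega|\frac{F(t,0)}t+\int_\Omega\Big(g+\frac m2(v+w_t)\Big)\Big(\chi_A-\frac{T_t}t\Big)dx.$$

As $t\downarrow0$, we have $T_t/t\to\chi_\Sigma$ pointwise and boundedly. Also $mv\in L^1$, because $I[v]<\infty$. Lower semicontinuity and dominated convergence give

$$\operatorname{Per}(\Sigma)\le\operatorname{Per}(A)+\int_\Omega(g+mv)(\chi_A-\chi_\Sigma)\,dx,$$

which is (5). Applying this to $-v$, $-g$ and $F(-s,-p)$ shows that $\{v<0\}$ minimizes $P_{-g}$. Therefore its complement minimizes $P_g$. □

No other regularizer has this property.

**Theorem 3.** *Let $\Omega$ be a bounded Lipschitz domain and $F$ a regularizer. Suppose that, for all bounded $f_1,f_2\ge0$ with $\inf(f_1+f_2)>0$, the minimizer $u$ of $E_F$ is such that $\{u>\frac12\}$ and $\{u\ge\frac12\}$ minimize $E_{\rm MS}$. Then $F$ satisfies (4).*

*Proof.* We use only bounded data with $m\ge2|g|+1$. First observe:

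$(*)$ If $A$ minimizes $P_g$, then $v\ge0$ on $A$ and $v\le0$ outside $A$.

Indeed, let $v^\delta$ be the minimizer for $(g+\delta,m)$. For $0<\delta<\frac12$, the hypothesis and Remark 2 give $\{v^\delta>0\}\subset A\subset\{v^{-\delta}>0\}$. By strong convexity, $v^{\pm\delta}\to v$ in $L^2$ as $\delta\to0$, and $(*)$ follows.

*Step 1.* Let $z\in C_c^\infty(\Omega;\mathbb R^n)$ with $|z|\le1$, and take $g=\operatorname{div}z$. Then $P_g\ge0=P_g[\emptyset]=P_g[\Omega]$, so $v=0$ by $(*)$. For $w\in L^2$ and $0<t<1$, convexity gives

$$0\le I[tw]\le tJ[w]+t\int_\Omega w\operatorname{div}z\,dx+O(t^2).$$

Dividing by $t$, letting $t\downarrow0$ and varying $z$, we obtain

$$J[w]\ge|Dw|(\Omega).\tag{6}$$

*Step 2.* Let $(\alpha,\zeta)\in\partial F(0,0)$. By (6), for $w\in BV\cap L^2$,

$$J[w]\ge\alpha\int_\Omega w\,dx+\zeta\cdot Dw(\Omega)\ge\alpha\int_\Omega w\,dx-|\zeta|J[w].$$

Hence $v=0$ is the minimizer for the constant $g=-\alpha/(1+|\zeta|)$. By hypothesis, $\emptyset$ and $\Omega$ both minimize $P_g$, so $\alpha=0$.

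The directional derivative $F'(s,p)$ of $F$ at the origin is therefore independent of $s$. In particular, $F(s,0)=o(s)$. Inserting $w(x)=t\,p\cdot x$ into (6) and letting $t\downarrow0$ gives $F'(0,p)\ge|p|$. Thus

$$|p|\le F(0,p)\le F^\infty(p).\tag{7}$$

*Step 3.* Choose a ball $B\Subset\Omega$, and a field $z$ as in Step 1 that equals the inner unit normal on $\partial B$. Put $g_0=\operatorname{div}z$ and $m_0=2\|g_0\|_\infty+1$. For $0<t\le\frac12$ and $M>0$, let $v_M$ be the minimizer for

$$g=g_0-Mt\chi_B,\qquad m=m_0+M\chi_B.$$

Both $B$ and $\Omega$ minimize $P_g$, so $v_M=0$ outside $B$ by $(*)$. Comparison with the constant function $t$ gives

$$J[v_M]+\int_\Omega g_0v_M\,dx+\frac M2\int_B(v_M-t)^2dx\le|\Omega|\Big(F(t,0)+\frac{m_0}2t^2\Big).$$

The first two terms have nonnegative sum by (6). Hence $v_M\to t\chi_B$ in $L^2$ as $M\to\infty$. Lower semicontinuity now yields $J[t\chi_B]-t\operatorname{Per}(B)\le o(t)$. Dividing by $t$ and letting $t\downarrow0$, we find

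$$\int_{\partial B}\big(F^\infty(z)-1\big)\,d\mathcal H^{n-1}\le0.$$

By (7), $F(0,p)=|p|$ along almost every ray from the origin, and hence everywhere by continuity. □

*Remark 3.* The proof of (6) uses only the sets $\{u>\frac12\}$. If $F$ is differentiable at the origin, then $J[tx_1]+J[-tx_1]=o(t)$, which contradicts (6). So for the smoothing $\sqrt{|p|^2+\epsilon^2}-\epsilon$ used in [2], and for Huber's function, there are bounded data for which $\{u>\frac12\}$ is not optimal. The single singular point of (3) cannot be removed.

## 4 Regularity of the segmentation function

We next show that the minimizer avoids this singular point under a natural condition. For the rest of the paper we assume:

**(S)** $\Omega=\mathbb T^n$ with $n\ge2$, the regularizer is (3), and $f_1,f_2\in C^\infty(\mathbb T^n)$ are nonnegative with $f_1+f_2>0$.

*Remark 4.* This covers the box $(0,\frac12)^n$ whenever the even periodic extension of the data satisfies (S). For instance, the extension of the cosine interpolant of a pixel image is analytic. The minimizer on the torus is even by uniqueness. Its restriction is the minimizer on the box, since even extension multiplies $I$ by $2^n$.

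Let $\Sigma$ be a smooth open set with boundary $\Gamma$, outer normal $\mathbf n$ and second fundamental form $\mathrm{II}$. If $\Sigma$ is critical for $P_g$, the second variation is $\int_\Gamma\phi L\phi$, where

$$L:=-\Delta_\Gamma-|\mathrm{II}|^2+\partial_{\mathbf n}g.$$

We call the data *nondegenerate* if $P_g$ has exactly one minimizer $\Sigma$, its boundary $\Gamma$ is smooth, and the first eigenvalue of $L$ is positive. The case $\Gamma=\emptyset$ is allowed. Section 5 shows that this is the typical situation for $n\le7$.

**Theorem 4.** *Assume (S), and let $v$ be the minimizer of $I$.*

*(a) The data are nondegenerate if and only if $v\in C^\infty(\mathbb T^n)$ and $\nabla v\ne0$ on $\{v=0\}$.*

*(b) If the data are nondegenerate and $f_1,f_2$ are real analytic, then $v$ is of Gevrey class $\gamma:=q/(q-1)$. That is, $\|\partial^\beta v\|_\infty\le C^{|\beta|+1}(|\beta|!)^\gamma$ for all multi-indices $\beta$.*

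For the proof, we write $a(s)=\epsilon s^q$ and

$$W=\sqrt{|\nabla v|^2+a(v)^2},\qquad z=\frac{\nabla v}W,\qquad b=\frac{a(v)a'(v)}W.$$

The Euler-Lagrange equation is

$$\operatorname{div}z=b+g+mv.\tag{8}$$

On $\mathbb R\setminus\{0\}$, define $\Phi(s):=-s^{1-q}/((q-1)\epsilon)$ and $\theta:=\Phi^{-1}$. Then $\Phi'=1/a$, $\theta'=a(\theta)$, and $\theta(\tau)\to0$ as $|\tau|\to\infty$. For $\varphi=\Phi(v)$ and $\omega=\sqrt{1+|\nabla\varphi|^2}$, we have

$$z=\nabla\varphi/\omega,\qquad W=a(v)\,\omega,\qquad b=a'(v)/\omega.\tag{9}$$

Thus (8) prescribes the mean curvature of the graph of $\varphi$. The outer normal of its subgraph is $(-z,1/\omega)$.

A set $U\subset\mathbb R^{n+1}$ is a *$\Lambda$-minimizer* if $\operatorname{Per}(U;B)\le\operatorname{Per}(U';B)+\Lambda|U\triangle U'|$ whenever $B$ is a ball and $U\triangle U'\Subset B$. Subsets of $\mathbb T^n\times\mathbb R$ are extended periodically. We use the following standard facts [22, Theorems 21.14, 26.3 and 26.6], with $\alpha=\frac14$.

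**(R)** An $L^1_{\rm loc}$ limit of $\Lambda$-minimizers is a $\Lambda$-minimizer. If the limit has smooth boundary, then on compact sets the approximating boundaries are eventually normal graphs over it, of functions that tend to $0$ in $C^{1,\alpha}$.

**Lemma 1.** *Under (S), the minimizer $v$ is Lipschitz. On $\{v\ne0\}$ it is a smooth solution of (8), and it is analytic there if the data are analytic. The set $U:=\{(x,\tau):v(x)>0,\ \tau<\Phi(v(x))\}$ is a $\Lambda$-minimizer for some $\Lambda$.*

*Proof.* Replace $a$ by $a_\delta:=a+\delta$ with $0<\delta\le1$, and $\Phi$ by the primitive $\Phi_\delta$ of $1/a_\delta$ on $\mathbb R$ with $\Phi_\delta(1)=\Phi(1)$. We first estimate smooth solutions of the modified equation (8), dropping the index $\delta$.

At a positive maximum of $v$, we have $\operatorname{div}z\le0\le b$, so $v\le|g|/m\le\frac12$. Likewise $v\ge-\frac12$.

For the gradient we use Bernstein's method. Put $H=\operatorname{div}z$ and $\Pi=\mathrm{Id}-z\otimes z$, which is positive definite. By (9), $Dz=\Pi D^2\varphi/\omega$. Hence $\operatorname{tr}((Dz)^2)\ge0$ and $(z\cdot\nabla)z=\Pi\nabla\log\omega$. Taking the divergence gives

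$$\operatorname{div}(\Pi\nabla\log\omega)=\operatorname{tr}((Dz)^2)+z\cdot\nabla H\ge z\cdot\nabla H.$$

Since $\Pi\nabla\log a(v)=bz$, it follows that

$$\operatorname{div}(\Pi\nabla\log W)\ge z\cdot\nabla(H+b)+bH.$$

At a maximum of $W$, the left side is nonpositive and $z\cdot\nabla b=(aa')'(v)|\nabla v|^2/W^2\ge0$. By (8), $bH\ge-\frac14(g+mv)^2$. Also $z\cdot\nabla v\ge W-a(v)$. At that point we therefore have

$$m\,(W-a(v))\le|\nabla g|+\tfrac12|\nabla m|+\tfrac14(g+mv)^2.$$

This bounds $|\nabla v|$ independently of $\delta$.

The same bounds hold uniformly if $g$ is replaced by $\lambda g$ with $\lambda\in[0,1]$. For $\lambda=0$, the zero function is a solution. The linearized equation is elliptic, and by convexity its quadratic form is at least $\int m\phi^2$, so it is invertible. The continuity method, with the Hölder gradient estimate [23, Theorem 13.1] and Schauder estimates, gives a smooth solution $v_\delta$ for $\lambda=1$.

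By convexity, $v_\delta$ minimizes the modified functional $I_\delta$. Since $I\le I_\delta\le I+\delta$, strong convexity gives $v_\delta\to v$ in $L^2$. The gradient bound makes the convergence uniform and $v$ Lipschitz. On compact subsets of $\{v\ne0\}$, the equations are uniformly elliptic for small $\delta$, so the convergence is smooth there. Analyticity follows from [24].

Finally, the unit field $(-z_\delta,1/\omega_\delta)$ on $\mathbb T^n\times\mathbb R$ is the outer normal along the graph of $\Phi_\delta(v_\delta)$. By (8) and (9), its divergence is bounded by a constant $\Lambda$ independent of $\delta$. By the divergence theorem, the subgraph is a $\Lambda$-minimizer. As $\delta\to0$, the function $\Phi_\delta(v_\delta)$ tends to $\Phi(v)$ where $v>0$, and to $-\infty$ elsewhere. So the subgraphs converge to $U$, and (R) applies. □

*Proof of Theorem 4 (a).* Suppose that $v$ is smooth and $0$ is a regular value. Then $\Sigma=\{v>0\}$ is smooth, and (5) shows that it is the only minimizer. Apply (5) to the sets bounded by the normal graphs of $s\phi$ over $\Gamma$, and let $s\to0$. This gives $\int_\Gamma\phi L\phi\ge c\int_\Gamma\phi^2$ with $c>0$, so the data are nondegenerate.

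Conversely, let the data be nondegenerate. By Theorem 2, $\{v>0\}=\Sigma=\{v\ge0\}$ up to null sets. In particular, $\{v=0\}$ is a null set.

*Step 1: cylindrical ends.* Since $v$ is continuous, $\partial U$ is the graph of $\Phi(v)$ over $\{v>0\}$. The translates $U+(0,T)$ converge to $\Sigma\times\mathbb R$ as $T\to\infty$. We apply (R), and argue in the same way for $-v$. This gives $\tau_0>0$ and a function $h$ with

$$\{v=\theta(\tau)\}=\{y+h(y,\tau)\mathbf n(y):y\in\Gamma\}\qquad\text{for }|\tau|\ge\tau_0,\tag{10}$$

where $h\to0$ in $C^{1,\alpha}(\Gamma\times[\tau-1,\tau+1])$ as $|\tau|\to\infty$.

Every zero of $v$ is a limit of points where $v\ne0$, so (10) implies $\{v=0\}=\Gamma$. If $\Gamma=\emptyset$, both (a) and (b) now follow from Lemma 1. Assume from here on that $\Gamma\ne\emptyset$.

Consider the hypersurface $\{(y+h(y,\tau)\mathbf n(y),\tau)\}$, oriented by the unit normal close to $(\mathbf n,0)$. Let $\mathcal K[h]$ be its mean curvature, that is, the divergence of this normal. Let $\mathcal V[h]$ be the last component of the normal. For a function $\vartheta$ of $\tau$, put

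$$\mathcal M(h,\vartheta):=\mathcal K[h]+a'(\vartheta)\mathcal V[h]+(g+\vartheta m)(y+h\mathbf n).$$

By (8) and (9), $\mathcal M(h,\theta)=0$ on both ends. This is a quasilinear elliptic equation. Schauder estimates bound all derivatives of $h$, and by interpolation they tend to $0$ as $|\tau|\to\infty$.

The first and second variation formulas give

$$\mathcal M(0,0)=0,\qquad D_h\mathcal M(0,0)=\mathcal L:=-\partial_\tau^2+L.$$

Since the first eigenvalue of $L$ is positive, $L$ is invertible and satisfies the maximum principle. In particular, $\psi:=L^{-1}1>0$ and $L^{-1}m>0$.

*Step 2: expansion.* In the variable $t=\theta(\tau)$, we have $\partial_\tau=\epsilon t^q\partial_t$. For a polynomial $h^K=\sum_{j=1}^Kt^jh_j(y)$, the expression $\mathcal M(h^K,\theta)$ is therefore a smooth function of $(y,t)$ near $t=0$.

Because $q\ge2$, a $\tau$-derivative raises the order in $t$. Hence the coefficient of $t^j$ in $\mathcal M(h^K,\theta)$ is $Lh_j$ plus an expression in $h_1,\dots,h_{j-1}$. For $j=1$ it is $Lh_1+m$, because $\mathcal V[0]=0$. We can thus choose smooth $h_j$ recursively, starting with $h_1=-L^{-1}m<0$, so that $\mathcal M(h^K,\theta)$ is $t^{K+1}$ times a smooth function. The same coefficients serve for both signs of $t$.

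The difference $d=h-h^K$ satisfies

$$\widetilde{\mathcal L}d=-\mathcal M(h^K,\theta),\qquad\widetilde{\mathcal L}:=\int_0^1D_h\mathcal M(h^K+sd,\theta)\,ds.$$

As $|\tau|\to\infty$, the coefficients of $\widetilde{\mathcal L}$ converge with all derivatives to those of $\mathcal L$. For large $|\tau|$ we therefore have

$$\widetilde{\mathcal L}\psi\ge\tfrac12,\qquad\widetilde{\mathcal L}\big(\psi|\theta|^{K+1}\big)\ge\tfrac12|\theta|^{K+1}.$$

Since $d\to0$ at infinity, the maximum principle, applied after division by $\psi$, gives $|d|\le C|\theta|^{K+1}$. Schauder estimates give a bound of the same order for each derivative of $d$ in $(y,\tau)$.

As $\partial_t=\epsilon^{-1}t^{-q}\partial_\tau$, the derivatives of $d$ in $(y,t)$ of order at most $k$ are $O(|t|^{K+1-qk})$. Since $K$ is arbitrary, $h(y,\Phi(t))$ extends smoothly across $t=0$, with value $0$ and $t$-derivative $h_1<0$ there.

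Consequently, $(y,t)\mapsto y+h(y,\Phi(t))\mathbf n(y)$ is a diffeomorphism from a neighbourhood of $\Gamma\times\{0\}$ onto a neighbourhood of $\Gamma$. By (10), $v=t$ in these coordinates. Together with Lemma 1, this proves (a). □

*Proof of Theorem 4 (b).* By Lemma 1, it suffices to work near $\Gamma$, which is analytic by [24]. By (a), for small $(t,\xi)\in\mathbb R\times\mathbb R^n$ there is a smooth function $\eta$ such that

$$v\big(y+\xi+\eta(y,t,\xi)\mathbf n(y)\big)=t,\qquad\eta(y,0,0)=0,\qquad\partial_t\eta\ne0.$$

It is analytic where $t\ne0$. We show that $\eta(y,\cdot,\cdot)$ is of Gevrey class $\gamma$. Since $t=v(y+\xi)$ solves $\eta(y,t,\xi)=0$, the implicit function theorem in Gevrey classes [25] then gives the claim.

Let $\mathcal M(h,\vartheta,\xi)$ denote $\mathcal M$ with $g$ and $m$ evaluated at $y+\xi+h\mathbf n$. We now call the axial variable $\sigma$. Applying (8) to $v(\cdot+\xi)$ shows that

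$$h(y,\sigma)=\eta(y,\vartheta(\sigma),\xi)\quad\text{solves}\quad\mathcal M(h,\vartheta,\xi)=0\tag{11}$$

on any interval where $\vartheta$ is a small nonzero solution of $\vartheta'=a(\vartheta)$.

The operator $\mathcal M$ is a pointwise analytic function of $\vartheta$, $\xi$, and the derivatives of $h$ up to order two. It therefore extends to a holomorphic map near the origin from $C^{2,\alpha}\times C^\alpha\times\mathbb C^n$ to $C^\alpha$. These are the spaces of bounded complex Hölder functions on the cylinder or a half-cylinder.

Division by $\psi$ turns $\mathcal L$ into an operator with zeroth order coefficient $1/\psi\ge c>0$. By the maximum principle and Schauder theory, $\mathcal L:C^{2,\alpha}\to C^\alpha$ is thus an isomorphism on $\Gamma\times\mathbb R$. The same holds for the Dirichlet problem on a half-cylinder.

*Step 1: holomorphic approximants near $t=0$.* The implicit function theorem on $\Gamma\times\mathbb R$ gives a holomorphic solution map $h=\mathcal S(\vartheta,\xi)$ near the origin. It has norm at most $1$, vanishes at the origin, and is real for real arguments.

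For small $r>0$, put $R=r^{1-q}/(2(q-1)\epsilon)$. For complex $|t|<r$, define

$$\vartheta_t(\sigma):=t\big(1-(q-1)\epsilon t^{q-1}\sigma\big)^{-1/(q-1)}\qquad\text{for }|\sigma|\le R,$$

and extend it continuously by constants. The map $t\mapsto\vartheta_t\in C^\alpha(\mathbb R)$ is holomorphic, with $\|\vartheta_t\|_{C^\alpha}\le C|t|$ uniformly in $r$. Hence there is $r_0>0$ such that, for all $r\le r_0$,

$$\eta_r(y,t,\xi):=\mathcal S(\vartheta_t,\xi)(y,0)$$

is holomorphic and bounded by $1$ on $\{|t|<r,\ |\xi|<r_0\}$.

For real $t\ne0$ and real $\xi$, we have $\vartheta_t'=a(\vartheta_t)$ on $(-R,R)$. By (11), the bounded difference $\mathcal S(\vartheta_t,\xi)-\eta(\cdot,\vartheta_t,\xi)$ solves a linear equation $\widetilde{\mathcal L}d=0$ on $\Gamma\times(-R,R)$. Its coefficients are uniformly close to those of $\mathcal L$ when $r_0$ is small.

Choose $c_0>0$ with $c_0^2\max\psi\le\frac12$. Then $\mathcal L(\psi\cosh c_0\sigma)\ge\frac12\cosh c_0\sigma$. For small $r_0$, the function $\psi\cosh c_0\sigma$ is thus a positive strict supersolution of $\widetilde{\mathcal L}$. The maximum principle gives $|d(y,0)|\le C/\cosh(c_0R)$. Including $t=0$ by continuity, we obtain

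$$|\eta-\eta_r|\le C\exp(-cr^{1-q})\qquad\text{for real }|t|<r,\ |\xi|<r_0.\tag{12}$$

*Step 2: holomorphic extension away from $t=0$.* Fix a small real $t_1\ne0$ and put $\tau_1=\Phi(t_1)$. On the half-line $\{\sigma/\tau_1\ge0\}$, define

$$\vartheta^\lambda(\sigma):=t_1(1+\lambda\sigma/\tau_1)^{-1/(q-1)}.$$

For real $\lambda$ near $1$, this equals $\theta(\tau_1+\lambda\sigma)$. The map $\lambda\mapsto\vartheta^\lambda\in C^\alpha$ is holomorphic near $1$, with norm $O(|t_1|)$.

For real $(\lambda,\xi)$, the function $h^{\lambda,\xi}:=\eta(\cdot,\vartheta^\lambda,\xi)$ has $C^{2,\alpha}$ norm $O(|t_1|+|\xi|)$. By (11), it solves $\mathcal M(h,\vartheta^\lambda,\xi)=0$ with $\partial_\sigma$ replaced by $\lambda^{-1}\partial_\sigma$. Its boundary value $\eta(\cdot,t_1,\xi)$ is analytic in $(y,\xi)$. It therefore extends holomorphically in $\xi$ near $0$, with small $C^{2,\alpha}(\Gamma)$ norm.

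Apply the implicit function theorem to this Dirichlet problem, at $\lambda=1$ and with $h$, $\vartheta$, $\xi$ and the boundary value all zero. If $t_1$ is small enough, uniqueness of small solutions shows that $h^{\lambda,\xi}$ extends holomorphically to a set $\{|\lambda-1|<r_1,\ |\xi|<r_1\}$, with norm at most $1$.

Now let $0<t_*/t_1\le\frac12$. Put $\sigma_*=\Phi(t_*)-\tau_1$ and $\lambda(t)=(\Phi(t)-\tau_1)/\sigma_*$. For real $t$ near $t_*$ and real $\xi$, we have $\eta(y,t,\xi)=h^{\lambda(t),\xi}(y,\sigma_*)$. Since $|\sigma_*|\ge\frac12|\Phi(t_*)|$,

$$|\lambda(t)-1|\le2\,|(t/t_*)^{1-q}-1|.$$

We do this for both signs of $t_1$ and decrease $r_0$ if necessary. The result is a constant $\kappa\in(0,\frac12]$ such that, for all real $0<|t_*|<r_0$,

$$\eta(y,\cdot,\cdot)\text{ is holomorphic and bounded by }1\text{ on }\{|t-t_*|<\kappa|t_*|,\ |\xi|<r_0\}.\tag{13}$$

*Step 3: derivative bounds.* Fix $y$, a real point $(t_*,\xi_*)$ with $t_*\ne0$ and $|t_*|,|\xi_*|<r_0/2$, a unit vector $\mathbf e\in\mathbb R^{1+n}$, and an integer $k\ge1$. We restrict all functions to the complex line $(t_*,\xi_*)+\zeta\mathbf e$. Put $\rho_j=2^{-j}r_0k^{-1/(q-1)}$. We claim that

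$$|\partial_{\mathbf e}^k\eta(y,t_*,\xi_*)|\le C^{k+1}(k!)^\gamma.\tag{14}$$

If $|t_*|\ge\rho_0/2$, this follows from (13) and Cauchy's estimate on $|\zeta|<\kappa\rho_0/2$, using $k^k\le e^kk!$.

Otherwise, let $\ell$ be the largest index with $|t_*|<\rho_\ell/2$, so that $|t_*|\ge\rho_\ell/4$. Write

$$\eta=\eta_{\rho_0}+\sum_{j=0}^\ell d_j,\qquad d_j=\eta_{\rho_{j+1}}-\eta_{\rho_j}\ \ (j<\ell),\qquad d_\ell=\eta-\eta_{\rho_\ell}.$$

Cauchy's estimate bounds the contribution of $\eta_{\rho_0}$ as before. By Step 1 and (13), each $d_j$ is holomorphic and bounded by $2$ on $|\zeta|<\kappa\rho_j/4$. By (12), it is bounded by $Ce^{-cx_j}$ on the real diameter, where $x_j:=\rho_j^{1-q}$. The two-constants theorem gives a bound of the same form, with a smaller $c$, on the concentric disc of half the radius. Hence

$$|\partial_{\mathbf e}^kd_j|\le C^{k+1}k!\,x_j^{k/(q-1)}e^{-cx_j}\le C^{k+1}(k!)^\gamma e^{-cx_j/2}.$$

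Since $x_j\ge2^jr_0^{1-q}$, summation over $j$ proves (14).

By continuity, (14) also holds for $t_*=0$. Polarization gives the same bound for mixed derivatives, at the cost of a factor $e^k$. So $\eta(y,\cdot,\cdot)$ is of Gevrey class $\gamma$, as required. □

*Remark 5.* Theorem 4 fails for the total variation. Take $f_1=\frac12(1-\cos2\pi x_1)$, $f_2=1-f_1$ and $\nu<1/(2\pi)$. For $F=|p|$, the minimizer $v$ is the truncation of $\frac12\cos2\pi x_1$ at the levels $\pm\beta$, where

$$\int_0^1(\tfrac12\cos2\pi x_1-\beta)^+dx_1=\nu.$$

Indeed, $g+mv$ has a periodic primitive $Z(x_1)$ with $|Z|\le1$ that equals $\operatorname{sign}\partial_1v$ wherever $\partial_1v\ne0$. The data are analytic, and they are nondegenerate by (5). But $v$ has kinks, so $v\notin H^{3/2}$. Trigonometric polynomials of degree $N$ cannot approximate it in $L^2$ at the rate $N^{-s}$ for any $s>\frac32$.

## 5 Indicator parameters

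We now verify nondegeneracy for the classical indicator functions $f_i=(u_0-c_i)^2$. If $u_0$ is smooth and $c_1\ne c_2$, they satisfy the requirements in (S). Write $V(c_1,c_2):=\min_\Sigma E_{\rm MS}[\Sigma]$. The proof below uses a standard device, the almost everywhere second differentiability of a concave value function.

**Theorem 5.** *Let $2\le n\le7$, $u_0\in C^\infty(\mathbb T^n)$ and $\nu>0$. The data $f_i=(u_0-c_i)^2$ are nondegenerate for almost every $(c_1,c_2)\in\mathbb R^2$. They are also nondegenerate at every local minimizer of $V$ with $c_1\ne c_2$. In particular, this holds for the grey values of any joint global minimizer of (1) in $(\Sigma,c_1,c_2)$, provided they are distinct.*

*Proof.* For smooth $g$, the function $\mu(t):=\min P_{g+t}$ is concave. We claim that degenerate data satisfy

$$\frac{\mu(\delta)+\mu(-\delta)-2\mu(0)}{\delta^2}\to-\infty\qquad\text{as }\delta\downarrow0.\tag{15}$$

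Suppose first that $P_g$ has two distinct minimizers. By Remark 2, it has minimizers $\Sigma_-\subset\Sigma_+$ of different volume. Testing $P_{g+\delta}$ with $\Sigma_-$ and $P_{g-\delta}$ with $\Sigma_+$ bounds the numerator in (15) by $-\delta|\Sigma_+\setminus\Sigma_-|$.

Now let the minimizer $\Sigma$ be unique. Since $n\le7$, its boundary is smooth by [22, Theorem 28.1] and Schauder theory. By minimality, $L\ge0$. If its first eigenvalue is $0$, choose an eigenfunction $\phi\ge0$, and let $\Sigma_s$ be bounded by the normal graph of $s\phi$. Then

$$P_g[\Sigma_s]=\mu(0)+O(|s|^3),\qquad|\Sigma_s|=|\Sigma|+s\int_\Gamma\phi+O(s^2).$$

For $K>0$, testing $P_{g\pm\delta}$ with $\Sigma_{\mp K\delta}$ bounds the quotient in (15) by $-2K\int_\Gamma\phi+O(\delta)$. Since $K$ is arbitrary, (15) follows.

In our case $\nu g=(c_2-c_1)(2u_0-c_1-c_2)$, and hence

$$V(c_1+s,c_2+s)=\nu\,\mu\big(-2s(c_2-c_1)/\nu\big)+\int_{\mathbb T^n}(u_0-c_2-s)^2dx.$$

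At a local minimizer of $V$, the second differences of the left side are nonnegative for small $s$. The last term is quadratic in $s$. If $c_1\ne c_2$, this excludes (15).

Finally, the set of pairs $(c_1,c_2)$ satisfying (15) is a Borel set. A concave function has a second order expansion almost everywhere, so this set meets each line $c_2-c_1=\text{const}\ne0$ in a null set. Fubini's theorem completes the proof. □

## 6 Numerical approximation

We finish with the consequence for a fully discrete scheme. Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. Its elements are determined by their values on the uniform grid with $(2N+1)^n$ nodes. Let $Q_N$ denote the average over this grid. It integrates $\mathcal T_{2N}$ exactly. Define

$$I_N[w]:=Q_N\Big[\sqrt{|\nabla w|^2+\epsilon^2w^{2q}}+gw+\frac m2w^2\Big],\qquad w\in\mathcal T_N.$$

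This is a strongly convex function of the nodal values, without constraints. It uses the data only at the nodes, and $\epsilon$ stays fixed as $N$ grows.

**Theorem 6.** *Assume (S) and nondegenerate data. Let $w_N\in\mathcal T_N$ satisfy $I_N[w_N]\le\min I_N+e^{-N}$, and put $\Sigma_N:=\{w_N>0\}$. For all sufficiently large $N$, the boundary of $\Sigma_N$ is the normal graph of a function $h_N$ over the optimal interface $\Gamma$, and $I_N$ is real analytic near $w_N$. The error*

$$\mathrm{err}_N:=\|w_N-v\|_{C^1}+\|h_N\|_{C^1(\Gamma)}+|\Sigma_N\triangle\Sigma|+E_{\rm MS}[\Sigma_N]-\min E_{\rm MS}$$

*is $O(N^{-k})$ for every $k$. If $f_1,f_2$ are real analytic, then*

$$\mathrm{err}_N\le C\exp(-cN^{1-1/q}).$$

*The constants, and the first admissible $N$, depend on $f_1,f_2,\nu,\epsilon$ and $q$.*

*Proof.* By Theorem 4, $W>0$ everywhere. Thus $z$ is smooth, and (8) holds on the whole torus by continuity. Let $\bar v,\bar z$ be the Fourier truncations of $v,z$ to degree $N$, and put

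$$\beta_N:=\|v-\bar v\|_{C^1}+\|z-\bar z\|_{C^1}.$$

Then $\beta_N$ decays faster than every power of $N$.

For analytic data, $v$ is of Gevrey class $\gamma$. So is $z$, being an analytic function of $(v,\nabla v)$. Their Fourier coefficients at frequency $\xi\ne0$ are bounded by

$$\inf_jC^{j+1}(j!)^\gamma|\xi|^{-j}\le C\exp(-c|\xi|^{1/\gamma}).$$

Therefore $\beta_N\le C\exp(-cN^{1-1/q})$.

The formula defining $I_N$ also makes sense for $v$. Pointwise convexity and (8) give

$$I_N[w_N]-I_N[v]\ge Q_N\Big[\operatorname{div}\big((w_N-v)z\big)+\frac m2(w_N-v)^2\Big].\tag{16}$$

The left side is at most $I_N[\bar v]-I_N[v]+e^{-N}\le C\beta_N+e^{-N}$.

Put $d=w_N-\bar v\in\mathcal T_N$ and split

$$(w_N-v)z=d\bar z+d(z-\bar z)+(\bar v-v)z.$$

Exactness of $Q_N$ on $\mathcal T_{2N}$ gives

$$Q_N[\operatorname{div}(d\bar z)]=0,\qquad Q_N[d^2]=\|d\|_{L^2}^2,\qquad Q_N[|\nabla d|^2]\le CN^2\|d\|_{L^2}^2.$$

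Hence the divergence term in (16) has absolute value at most $CN\beta_N\|d\|_{L^2}+C\beta_N$. Since $\min m>0$, Young's inequality yields

$$\|d\|_{L^2}^2\le C\big(\beta_N+N^2\beta_N^2+e^{-N}\big).$$

The inverse estimate $\|d\|_{C^1}\le CN^{1+n/2}\|d\|_{L^2}$ now gives the stated rates for $\|w_N-v\|_{C^1}$.

Since $0$ is a regular value of $v$, the implicit function theorem shows that, for large $N$, the set $\{w_N=0\}$ is a normal graph over $\Gamma$ with $\|h_N\|_{C^1}\le C\|w_N-v\|_{C^1}$. This also bounds the errors in volume and energy. Finally, $(w_N,\nabla w_N)$ vanishes nowhere for large $N$, so $I_N$ is analytic near $w_N$. □

For analytic nondegenerate data, a single unconstrained convex problem with $O\big((\log\frac1\delta)^{nq/(q-1)}\big)$ unknowns thus determines the global minimizer of (1) to accuracy $\delta$. This is an asymptotic statement, and we have not estimated the constants or tested the scheme numerically. For discontinuous images, the exactness in Theorem 2 remains valid, but we claim no rate.
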